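# Minimax Nonparametric Regression under Wasserstein Shift

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine, up to constants, the minimax excess risk of least squares prediction when the test distribution, and possibly also the training sample, is moved by at most $\delta$ in the Wasserstein distance of order $k$. The result holds for every design distribution and every star-shaped class of uniformly bounded, uniformly Lipschitz functions. The risk is the sum of the usual local entropy rate and a localized Wasserstein regularizer, which is evaluated on differences of functions in the class. One estimator attains it without knowing the radius, the order or the tails of the noise. We compute the new term for Hölder classes, where three regimes appear, and for norm-constrained neural networks, where its exponent does not depend on depth or dimension. For smoothness $\alpha\ge1$, a regular design, light tails and $k\ge2$, the rate is $n^{-2\alpha/(2\alpha+d)}+\delta^{2\alpha/(\alpha+1)}$. The results also clarify the role of Wasserstein distributionally robust optimization (WDRO). With bounded noise it is optimal over a sieve of the true class, but so is ordinary least squares. Over a rich class, its worst-case population error under contamination is at least of order $\delta$ for every small radius, however smooth the regression function.

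*MSC subject classifications:* Primary 62G08, 62C20; secondary 62G35, 68T07.

*Keywords:* distribution shift, distributionally robust optimization, local entropy, minimax rate, nonparametric regression.

## 1. Introduction

We work with the regression model
$$
Y=f_0(X)+\varepsilon,\qquad \mathbb E[\varepsilon\mid X]=0,
$$
in which $X$ has law $\mu$ on $\mathcal X=[0,1]^d$ and $f_0$ belongs to a class $\mathcal F$. A predictor is trained on $n$ observations from the joint law $\mathbb P$. It is then used under a law $\mathbb P'$, of which we know only that $W_k(\mathbb P',\mathbb P)\le\delta$. With $\ell_f(x,y)=\{y-f(x)\}^2$, its quality is measured by the excess natural risk
$$
\mathcal E_{\mathbb P'}(f)=\sup_{f'\in\mathcal F}\mathbb E_{\mathbb P'}[\ell_f-\ell_{f'}].
$$
Wasserstein distributionally robust optimization (WDRO) prepares for the shift by minimizing an empirical version of the local worst-case risk
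$$
\mathcal R_{\mathbb P,k}(f;\rho)=\sup_{\mathbb Q:\,W_k(\mathbb Q,\mathbb P)\le\rho}\mathbb E_{\mathbb Q}[\ell_f],
$$
usually with $\rho=\delta$.

Liu, Jiao, Wang and Huang [15] analyze WDRO over norm-constrained neural networks when $\mathcal F$ is a Hölder class. They bound $\mathcal E_{\mathbb P'}$ by a nonparametric rate plus terms that are at least linear in $\delta$. Their optimality statements concern radii so small that these terms are negligible. This leaves open how much a Wasserstein shift must cost, which features of the problem determine that cost, and whether WDRO achieves it.

We answer these questions with a single formula. The minimax value of $\mathcal E_{\mathbb P'}$ is of order
$$
r_n^2+\Omega(\delta),\qquad\text{where}\qquad \Omega(\delta)=\sup_{g\in\mathcal F-\mathcal F}\big\{V_\delta(g)-\|g\|_{L^2(\mu)}^2\big\}.\tag{1.1}
$$
Here $r_n^2$ is the rate without shift. The seminorm $V_\delta$ is of the Lipschitz or gradient-norm type that WDRO is known to induce. WDRO applies such a penalty to the predictor itself, which produces terms of order $\delta$. In (1.1) it acts on a difference of two predictors and competes with their squared distance, so it can be much smaller.

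The paper makes four contributions.

1. We prove (1.1) for every design and every bounded, Lipschitz, star-shaped class, for all $n$, all $\delta\le1$ and all finite $k\ge1$. The noise needs only two moments. The bounds contain no logarithms, and their constants do not depend on the dimension. The upper bound still holds if an adversary also moves the training sample, and the estimator uses neither $\delta$ nor $k$.
2. We compute $\Omega$ for Hölder classes. There are three regimes. One of them arises because a shift can collect rare large errors from the whole domain at a single location.
3. We compute $\Omega$ for the norm-constrained networks of [15], with any fixed depth and unrestricted width. The exponent depends only on $k$ and the activation function.
4. We show that WDRO over a sieve of $\mathcal F$ is optimal under bounded noise for every radius from $0$ to $O(\delta)$. Over a rich class, it loses a polynomial factor in $\delta$ that tuning the radius does not remove. Selecting among nested classes avoids this loss.

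### 1.1. Related works

Much of the statistical theory of WDRO concerns the worst-case risk itself, or its use as a certificate for the natural risk [9, 11]. The interpretation of WDRO as variation regularization is developed in [4, 10]. Excess risk at an unknown target is a different criterion, as emphasized in [1].

Apart from [15], the closest work is that of Nietert and Kuhn [17]. They find the minimax excess risk of linear regression under $W_2$ perturbations, which is a condition number times $\delta^2$. In their setting WDRO is optimal for a scalar response, and least squares can fail because the coefficients are unconstrained. Parametric estimation under Wasserstein contamination is studied in [7, 16, 25]. Chao and Dobriban [7] also treat pointwise density estimation, and the second of our three Hölder regimes has the same single-bump scaling as their rate. Peng and Yang [19] obtain nonparametric minimax rates for a loss defined by pointwise attacks on test inputs.

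Characterizations of minimax risk by metric entropy go back to Le Cam and Birgé; see [6, 23]. Prasadan and Neykov [20] prove one for regression over star-shaped classes. Li and Neykov [13] extend it to samples in which a fraction $\epsilon$ of the observations is replaced. With finite noise variance, their additional term is of order $\epsilon$, capped by the squared diameter, whatever the class. To our knowledge, (1.1) is the first characterization of this generality for Wasserstein perturbations. Its additional term depends strongly on the class and the design.

Several of our tools have known origins. The form of $\Omega$ follows local and offset Rademacher complexities [5, 14], and localized discrepancies give upper bounds for domain adaptation in [24]. Our estimator is a version of the min-max truncated estimator of Audibert and Catoni [2]; see also [3]. The multiplier argument in Lemma 3.3 is the usual WDRO duality, applied to loss differences. The local length scale in the Hölder analysis is a device from the sums-of-squares argument of Fefferman and Phong [8].

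**Notation.** We write $|z|$ for the maximum norm of a vector. As in [15], $W_k$ is the Wasserstein distance on $\mathcal Z=\mathcal X\times\mathbb R$ induced by this norm. We write $\|g\|_p$ for the $L^p(\mu)$ norm and $\|g\|_{\sup}$ for the uniform norm on $\mathcal X$. The conjugate exponent of $p\in[1,\infty]$ is $p^\star$. Truncation to $[-\tau,\tau]$ is denoted by $T_\tau$. When $q=\infty$, the condition $\mathbb E[|U|^q\mid X]\le c^q$ means $|U|\le c$ almost surely. The symbols $\lesssim$, $\gtrsim$ and $\asymp$ hide constants that do not depend on $n$ or $\delta$.

Section 2 introduces the model and the localized regularizer, and Section 3 constructs the estimators. Section 4 states the main results, which Section 5 applies. Section 6 discusses limitations. All proofs are in the Supplementary Material that follows.

## 2. Nonparametric regression under Wasserstein shift

Fix $k\in[1,\infty)$, $q\in[2,\infty]$, $B\ge1$ and an arbitrary Borel probability measure $\mu$ on $\mathcal X$.

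**Assumption 1.** Every $f\in\mathcal F$ is $B$-Lipschitz and satisfies $\|f\|_{\sup}\le B$. The class is star-shaped: there is $f_c\in\mathcal F$ such that $f_c+\eta(f-f_c)\in\mathcal F$ for all $f\in\mathcal F$ and $\eta\in[0,1]$.

Convex classes are star-shaped. So are sparse linear classes and norm-constrained neural networks. Assumption 1 is in force throughout.

Let $\mathcal P$ be the set of laws of $Z=(X,Y)$ such that
$$
X\sim\mu,\qquad \mathbb E[Y\mid X]=f_0(X)\ \text{ for some }f_0\in\mathcal F,\qquad \mathbb E[|Y|^q\mid X]\le(2B)^q .
$$
Let $Z_1,\dots,Z_n$ be independent draws from $\mathbb P\in\mathcal P$, with empirical law $\mathbb P_n$. The minimax risk under shift is
$$
\mathfrak M(n,\delta)=\inf_{\widehat f}\ \sup_{\mathbb P\in\mathcal P}\ \sup_{\mathbb P':\,W_k(\mathbb P',\mathbb P)\le\delta}\mathbb E\big[\mathcal E_{\mathbb P'}(\widehat f)\big].
$$
The infimum is over all estimators whose values are bounded Borel functions. They may depend on $\mathcal F,\mu,\delta,k$ and $q$. The target $\mathbb P'$ need not belong to $\mathcal P$.

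Our upper bounds also allow contaminated observations. We call $\widetilde Z_1,\dots,\widetilde Z_n\in\mathcal Z$ a *$\delta$-perturbed sample* if its empirical law satisfies $W_k(\widetilde{\mathbb P}_n,\mathbb P_n)\le\delta$ almost surely. It may depend on the whole clean sample.

**Definition 2.1 (Localized Wasserstein regularizer).** For a continuous function $g$ on $\mathcal X$, let
$$
V_\delta(g)=\delta\|g\|_{k^\star}+\sup\ \mathbb E\big[\xi\,|g(X')-g(X)|\big].\tag{2.1}
$$
The supremum is over all random triples $(X,X',\xi)$ in $\mathcal X\times\mathcal X\times[0,\infty)$ with
$$
X\sim\mu,\qquad \mathbb E|X'-X|^k\le\delta^k,\qquad \mathbb E[\xi^q\mid X]\le1 .
$$
We call such triples *admissible at radius $\delta$*. With $\mathcal G=\{f-f':f,f'\in\mathcal F\}$, set
$$
\Omega(\delta)=\sup_{g\in\mathcal G}\big\{V_\delta(g)-\|g\|_2^2\big\}.
$$

The first term of (2.1) accounts for moving responses, and the second for moving covariates. The weight $\xi$ represents the size of the noise carried by a moved point. When $q=\infty$, the second term is at most $\delta$ times the Lipschitz constant of $g$. If also $k\ge2$ and $g$ has a bounded Hessian, Taylor's formula and Hölder's inequality give
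$$
V_\delta(g)\le\delta\|g\|_{k^\star}+\delta\sum_{j=1}^d\|\partial_jg\|_{k^\star}+C\delta^2,\tag{2.2}
$$
where $C$ depends on the Hessian bound and on $d$. These are the two kinds of penalty in [15, Lemmas 2.3 and 2.5].

**Lemma 2.2.** For $g\in\mathcal G$, $\eta\in(0,1]$ and $\lambda\ge1$, we have $\eta g\in\mathcal G$ and
$$
V_\delta(g)\le\eta\|g\|_2^2+\eta^{-1}\Omega(\delta),\qquad V_{\lambda\delta}(g)\le\lambda^kV_\delta(g),\qquad \Omega(\delta)\le\Omega(\lambda\delta)\le\lambda^{2k}\Omega(\delta).
$$

**Lemma 2.3.** Let $\mathbb P\in\mathcal P$ and $W_k(\mathbb P',\mathbb P)\le\delta\le1$. Then every $f\in\mathcal F$ satisfies
$$
\mathcal E_{\mathbb P'}(f)\le2\|f-f_0\|_2^2+2(14B)^2\,\Omega(\delta).
$$

Lemma 2.3 plays the role of [15, Theorem 4.5], with $\Omega(\delta)$ in place of $\delta$. It does not require $f$ to have a small worst-case risk.

## 3. A radius-free nonparametric estimator

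### 3.1. Local entropy and sieves

Distances in this subsection are measured by $\|\cdot\|_2$.

**Definition 3.1.** Let $e^{H(r)}$ be the largest size of a subset of $\mathcal F$ that lies within distance $r$ of some element of $\mathcal F$ and has pairwise distances greater than $r/2$. The *critical radius* is
$$
r_n=\inf\{r>0:H(r)\le nr^2\}.
$$
A finite set $\mathcal N\subset\mathcal F$ is an *$r$-sieve* if:

- (i) every element of $\mathcal F$ is within distance $r$ of $\mathcal N$;
- (ii) for each $\bar f\in\mathcal N$ and each integer $j\ge0$, at most $e^{(j+1)nr^2}$ elements of $\mathcal N$ are within distance $2^jr$ of $\bar f$;
- (iii) either $nr^2\ge\log2$, or $\mathcal N$ has one element.

**Lemma 3.2.** The function $H$ is nonincreasing, and a $2r_n$-sieve exists.

The sieve in Lemma 3.2 depends on $\mu$. However, any $r$-cover $\mathcal N\subset\mathcal F$ in the uniform norm with $\log|\mathcal N|\le nr^2$ is an $r$-sieve for all designs at once.

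### 3.2. Truncated comparisons

Let $\tau=144B^2$. Given a sieve $\mathcal N$, define
$$
\Delta_n(f,f')=\frac1n\sum_{i=1}^nT_\tau\big\{\ell_f(\widetilde Z_i)-\ell_{f'}(\widetilde Z_i)\big\},\qquad
\widehat f\in\operatorname*{argmin}_{f\in\mathcal N}\ \max_{f'\in\mathcal N}\Delta_n(f,f').\tag{3.1}
$$
This rule does not involve $\delta$, $k$ or $q$. We also consider the WDRO estimator
$$
\widehat f_\rho\in\operatorname*{argmin}_{f\in\mathcal N}\ \mathcal R_{\widetilde{\mathbb P}_n,k}(f;\rho).\tag{3.2}
$$
For $\rho=0$ this is least squares. For $\rho>0$ we require $k\ge2$, so that the objective is finite.

Both estimators are analyzed through the next lemma. It holds on the whole Wasserstein ball around $\mathbb P_n$, yet the slowly decaying distance $W_k(\mathbb P_n,\mathbb P)$ does not appear.

**Lemma 3.3.** Let $\mathbb P\in\mathcal P$ and $\delta\in[0,1]$. Let $\mathcal N$ be an $r$-sieve with $nr^2\ge\log2$, and choose $\bar f\in\mathcal N$ with $\|\bar f-f_0\|_2\le r$. There are a constant $C=C(B)$ and a function $\zeta$ of the clean sample, with $\mathbb E e^{n\zeta/(4\tau)}\le e^{Cnr^2}$, such that the following holds. Put $\Xi=C\{r^2+\Omega(\delta)\}+\zeta$. Almost surely, for all $f\in\mathcal N$ and all $\mathbb Q$ with $W_k(\mathbb Q,\mathbb P_n)\le\delta$,
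$$
\mathbb E_{\mathbb Q}\big[T_\tau(\ell_f-\ell_{\bar f})\big]\ge\tfrac1{24}\|f-\bar f\|_2^2-\Xi .\tag{3.3}
$$
If $q=\infty$, then (3.3) also holds without the truncation.

## 4. Main results

### 4.1. The minimax excess natural risk

**Theorem 4.1.** For every $n\ge1$ and $\delta\in[0,1]$,
$$
\mathfrak M(n,\delta)\asymp r_n^2+\Omega(\delta),
$$
with constants that depend only on $B$ and $k$. Moreover, let $\widehat f$ be computed by (3.1) from an $r$-sieve and a $\delta$-perturbed sample. Then, for every $\mathbb P\in\mathcal P$,
$$
\mathbb E\Big[\sup_{\mathbb P':\,W_k(\mathbb P',\mathbb P)\le\delta}\mathcal E_{\mathbb P'}(\widehat f)\Big]\le C(B)\,\{r^2+\Omega(\delta)\}.\tag{4.1}
$$

The lower bound uses clean data and a target fixed in advance. The upper bound allows both the data and the target to be chosen after the clean sample is drawn. Every model between these two therefore has the same rate. Taking $\mathbb P'=\mathbb P$ in (4.1) also bounds the estimation error $\mathbb E\|\widehat f-f_0\|_2^2$ under contamination.

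Theorem 4.1 and Lemma 2.3 have a further consequence for clean data. Any $\mathcal F$-valued estimator that is rate optimal without shift is also rate optimal under shift, for every radius and every order.

### 4.2. Least squares, WDRO and adaptation

**Theorem 4.2.** Let $q=\infty$ and $\delta+\rho\le1$. Then the estimator $\widehat f_\rho$ in (3.2) satisfies (4.1) with $\Omega(\delta+\rho)$ in place of $\Omega(\delta)$. In particular, on a $2r_n$-sieve it is minimax rate optimal whenever $0\le\rho\lesssim\delta$.

Thus, when the class is known and the noise is bounded, WDRO cannot improve on the worst-case rate of least squares. The next result treats an unknown class.

**Corollary 4.3.** Let $\mathcal F_1\subset\dots\subset\mathcal F_J$ satisfy Assumption 1 with the same $B$. Write $r_{n,j}$, $\Omega_j$, $\mathcal P_j$ and $\mathcal E^{(j)}$ for the corresponding objects. Suppose the sample is $\delta_0$-perturbed, where $\delta_0\in[0,1]$ is known. There is one estimator $\widehat f$ such that, for all $j$, all $\mathbb P\in\mathcal P_j$ and all $\delta\in[\delta_0,1]$,
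$$
\mathbb E\Big[\sup_{\mathbb P':\,W_k(\mathbb P',\mathbb P)\le\delta}\mathcal E^{(j)}_{\mathbb P'}(\widehat f)\Big]\le C(B)\Big\{r_{n,j}^2+\Omega_j(\delta)+\frac{\log(2Jn)}n\Big\}.
$$

With clean data we take $\delta_0=0$. The estimator then needs neither the index of the class nor the size of the shift.

## 5. Applications

We call $\mu$ *regular* if it has a Lebesgue density on $\mathcal X$ that is bounded above and away from zero. In this section constants may depend on $d,k,q,B$, the density bounds and the parameters of the class.

### 5.1. Hölder regression

Write $\alpha=l+\beta\ge1$, with $l$ a nonnegative integer and $\beta\in(0,1]$. As in [15], let $\mathcal H^\alpha$ consist of the restrictions to $\mathcal X$ of functions on $\mathbb R^d$ whose partial derivatives of order at most $l$ are bounded by $1$ and whose partial derivatives of order $l$ are $\beta$-Hölder with constant $1$. Assumption 1 holds for any $B\ge d$.

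**Theorem 5.1.** Let $\mathcal F=\mathcal H^\alpha$ and let $\mu$ be regular. Put $\chi=k+\alpha\max\{k,q^\star\}$ and
$$
\nu_1=\frac{2\alpha k}{\chi},\qquad \nu_2=\frac{(2\alpha+d)k}{\chi+d},\qquad \nu_3=\frac{(2\alpha+d)k}{q^\star(\alpha+d)},\qquad \nu=\min\{\nu_1,\nu_2,\nu_3\}.
$$
If $k(q-1)\ne d$, then $\Omega(\delta)\asymp\delta^\nu$ for $\delta\in[0,1]$, and
$$
\mathfrak M(n,\delta)\asymp n^{-\frac{2\alpha}{2\alpha+d}}+\delta^\nu .
$$
If $k(q-1)=d$, then $\delta^\nu\lesssim\Omega(\delta)\le C_\epsilon\delta^{\nu-\epsilon}$ for every $\epsilon>0$.

The three exponents correspond to three least favorable shifts. The first sorts positive and negative errors over short distances throughout the domain. The second does the same inside one small cube. The third carries rare large errors from the whole domain to one point. Some special cases follow.

| Setting | Shift term |
|---|---|
| $k\ge2$ and $q>1+d/k$ | $\delta^{2\alpha/(\alpha+1)}$ |
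| $q=\infty$ and $k\ge2\alpha/(\alpha+1)$ | $\delta^{2\alpha/(\alpha+1)}$ |
| $q=\infty$ and $k=1$ | $\delta^{(2\alpha+d)/(\alpha+d+1)}$ |
| $k=q=2$ and $d(\alpha-1)>2\alpha$ | $\delta^{(2\alpha+d)/(\alpha+d)}$ |

The first row covers Gaussian noise, for $B$ large enough. In that row, the rate of Stone [22] is preserved if and only if
$$
\delta\lesssim n^{-(\alpha+1)/(2\alpha+d)}.
$$
For $\alpha>1$ this threshold is polynomially larger than the radii allowed in [15, Theorem 5.2], which must be $o(n^{-2\alpha/(2\alpha+d)})$ when that theorem yields Stone's rate.

**Remark 5.2.** (i) The exponent $2\alpha/(\alpha+1)$ persists if the target must have a Hölder regression function, as in [15, Theorem 5.2]. Apply Lemma A.2 below with $N\asymp\delta^{-1/(\alpha+1)}$ and $A=cN^{-\alpha}$, for a small constant $c$. This gives two laws in $\mathcal P$, with uniform design, within distance $\delta$ of each other. Their regression functions have squared distance of order $\delta^{2\alpha/(\alpha+1)}$, and either law can be the target.

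(ii) The improvement over a linear term needs a condition on the design, which [15] does not impose. If $k\ge q^\star$, Hölder's inequality gives $\Omega(\delta)\le4B\delta$ for every $\mu$. If $\mu$ is the point mass at the origin, then $g(x)=c\sin x_1$ shows that $\Omega(\delta)\gtrsim\delta$. For $k\ge q^\star$, the worst case over designs is therefore $n^{-2\alpha/(2\alpha+d)}+\delta$, for every $\alpha\ge1$.

### 5.2. Norm-constrained neural networks

Let $\sigma_m(u)=\max\{u,0\}^m$. Following [15, Section 3.1], consider networks with $L$ hidden layers $x\mapsto\sigma_m(A_ix+b_i)$, $0\le i<L$, and a linear output layer $A_L$. They are subject to
$$
m^L\|A_L\|_\infty\prod_{i=0}^{L-1}\max\{\|(A_i,b_i)\|_\infty,1\}^{m^{L-i}}\le K,
$$
where $\|\cdot\|_\infty$ is the largest absolute row sum. Let $\mathcal{NN}(L,K)$ contain all such networks of depth at most $L$ and any width. This class is star-shaped about $0$. By [15, Lemmas A.3 and A.4], each member has a parametrization with $\|(A_i,b_i)\|_\infty\le1$ and $\|A_L\|_\infty\le K$. Each member is bounded by $K$ and is $K$-Lipschitz, and for $m\ge2$ the Hessians are uniformly bounded.

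**Theorem 5.3.** Let $\mathcal F=\mathcal{NN}(L,K)$ with $L\ge1$, $0<K\le B$ and $m\ge2$. Let $\mu$ be regular, $k\ge2$ and $q=\infty$. Then, for $\delta\in[0,1]$,
$$
\mathfrak M(n,\delta)\asymp\mathfrak M(n,0)+
\begin{cases}
\delta^{(2m+1)/(m+1+1/k)}, & 2\le k\le2+2/m,\\[2pt]
\delta^{(2m+2)/(m+2)}, & k\ge2+2/m .
\end{cases}
$$

Depth and dimension affect the shift term only through constants. The proof shows that the $m$th derivative of a network has bounded variation along every coordinate line, uniformly in the width.

### 5.3. Saturation of WDRO over rich classes

WDRO is often run over a class much larger than $\mathcal F$, with the radius expected to supply the regularization. We show that this loses a polynomial factor even with unlimited data. Let $\mathcal L$ be the set of smooth functions of $x_1$ alone that are bounded by $1$ and are $1$-Lipschitz.

**Theorem 5.4.** Let $\mathcal F=\mathcal H^\alpha$, $k\ge2$ and $q=\infty$. There is $c>0$ with the following property. For all $\delta,\rho\in[0,c]$, there exist a design with density in $[1/2,3/2]$, a law $\mathbb P\in\mathcal P$ with linear $f_0$, and a law $\widetilde{\mathbb P}$ with $W_k(\widetilde{\mathbb P},\mathbb P)\le\delta$, such that every bounded Borel $f$ satisfying
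$$
\mathcal R_{\widetilde{\mathbb P},k}(f;\rho)\le\inf_{f'\in\mathcal L}\mathcal R_{\widetilde{\mathbb P},k}(f';\rho)+c(\delta+\rho)\tag{5.1}
$$
has $\mathcal E_{\mathbb P}(f)\ge c(\delta+\rho)$. If $\rho\ge\delta$, one can take $\widetilde{\mathbb P}=\mathbb P$.

Condition (5.1) holds for all sufficiently accurate population WDRO solutions over any class whose uniform closure contains $\mathcal L$. Examples are the unit Lipschitz ball and the union of the growing network classes in [15]. At the nominal radius $\rho=\delta$, the error is at least of order $\delta$ even if no perturbation occurs. A smaller radius does not help once the training law can be contaminated. For $\alpha>1$, the optimal order $\delta^{2\alpha/(\alpha+1)}$ is polynomially smaller. Corollary 4.3 attains it for any chain of classes that includes $\mathcal H^\alpha$.

## 6. Discussion

Under a Wasserstein shift, the minimax risk separates into a sampling term and a transport term. The first is governed by local entropy. The second is governed by how quickly a difference of two candidate functions can vary, relative to its $L^2$ norm. Finding the rate for a new class thus reduces to an interpolation inequality. The same comparison explains why restricting the class can achieve more than a first-order penalty on the predictor.

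Some questions remain. Our estimators search over a sieve and are not claimed to be computationally efficient. Theorem 5.1 does not determine possible logarithmic factors when $k(q-1)=d$. If only the training sample is perturbed and $\mathbb P'=\mathbb P$, then (4.1) remains valid, but we do not claim that it is sharp for every class. Finally, we have treated only the quadratic loss, and nonsmooth losses such as the check loss would need a substitute for Lemma A.1.

## Supplementary Material

Appendix A contains two auxiliary lemmas. Appendix B proves the lemmas of the main text, and Appendix C proves the theorems.

## Appendix A. Auxiliary lemmas

**Lemma A.1.** Let $f,f'\in\mathcal F$, $g=f-f'$ and $D=\ell_f-\ell_{f'}$. For $z=(x,y)$ and $z'=(x',y')$, put $t=|z'-z|$ and
$$
a(z,z')=(2|y|+6B)\,|g(x')-g(x)|+4B\min\{t,1\}\,|g(x)|.
$$

- (i) We have $|D(z')-D(z)|\le a(z,z')+4B\|g\|_{\sup}\,t^k$.
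- (ii) If $Z\sim\mathbb P\in\mathcal P$ and $\mathbb E|Z'-Z|^k\le\delta^k$, then $\mathbb E\,a(Z,Z')\le10B\,V_\delta(g)$.
- (iii) If $\delta\le1$, then $\delta^k\|g\|_{\sup}\le V_\delta(g)$.

*Proof.* (i) Write $D(z)=-g(x)u(z)$ with $u(z)=2y-f(x)-f'(x)$. Then $|u(z)|\le2|y|+2B$ and $|u(z')-u(z)|\le4Bt$. Hence
$$
|D(z')-D(z)|\le(2|y|+2B)\,|g(x')-g(x)|+4Bt\,|g(x')|.
$$
If $t\le1$, then $t|g(x')|\le t|g(x)|+|g(x')-g(x)|$. If $t>1$, then $t|g(x')|\le t^k\|g\|_{\sup}$.

(ii) The weight $\xi=(2|Y|+6B)/(10B)$ satisfies $\mathbb E[\xi^q\mid X]\le1$, so $(X,X',\xi)$ is admissible. The second term of $a$ has mean at most $4B\delta\|g\|_{k^\star}$ by Hölder's inequality.

(iii) Let $x^*$ maximize $|g|$. Independently of $X$, set $X'=x^*$ with probability $\delta^k$, and $X'=X$ otherwise. With $\xi=1$ this is admissible, because $\mathcal X$ has diameter $1$. Thus
$$
V_\delta(g)\ge\delta\|g\|_{k^\star}+\delta^k(\|g\|_{\sup}-\|g\|_1)\ge\delta^k\|g\|_{\sup}.\qquad\square
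$$

**Lemma A.2.** Let $g(x)=A\sin(2\pi Nx_1)$, with $A\in[0,1]$ and $N$ a positive integer. Let $\mathbb P_g$ be the law under which $X$ is uniform, $Y\in\{-1,1\}$ and $\mathbb E[Y\mid X]=g(X)$. Then $W_k(\mathbb P_g,\mathbb P_0)\le A/(\pi N)$.

*Proof.* Each label has probability $1/2$. Given $Y=\pm1$, the coordinate $X_1$ has density $1\pm g$, and the other coordinates are independent and uniform. The distribution function $x_1\mapsto x_1\pm\int_0^{x_1}g$ maps $X_1$ to a uniform variable. It moves each point by at most $A/(\pi N)$. $\square$

## Appendix B. Proof of lemmas

**Proof of Lemma 2.2.** Contracting $f$ and $f'$ toward $f_c$ shows that $\eta(f-f')\in\mathcal G$. Therefore $\eta V_\delta(g)-\eta^2\|g\|_2^2\le\Omega(\delta)$, which is the first inequality.

Take a triple that is admissible at radius $\lambda\delta$. Using an independent coin, keep the move to $X'$ with probability $\lambda^{-k}$, and stay at $X$ otherwise. The result is admissible at radius $\delta$, and the expectation in (2.1) is multiplied by $\lambda^{-k}$. Since $\lambda\le\lambda^k$, the second inequality follows.

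Monotonicity of $\Omega$ is clear. The last inequality follows from the first two with $\eta=\lambda^{-k}$. $\square$

**Proof of Lemma 2.3.** For $f\in\mathcal F$ we have $\mathbb E_{\mathbb P}[\ell_f-\ell_{f_0}]=\|f-f_0\|_2^2$. Apply Lemma A.1 to an optimal coupling, and then Lemma 2.2 with $\eta=1/(14B)$. This gives
$$
\big|\mathbb E_{\mathbb P'}[\ell_f-\ell_{f_0}]-\|f-f_0\|_2^2\big|\le14B\,V_\delta(f-f_0)\le\|f-f_0\|_2^2+(14B)^2\Omega(\delta).
$$
Use the resulting upper bound for $f$ and the resulting lower bound for an arbitrary $f'\in\mathcal F$, and subtract. $\square$

**Proof of Lemma 3.2.** The class is totally bounded by the Arzelà–Ascoli theorem, so $H$ is finite. Contraction toward $f_c$ maps $\mathcal F$ into itself and scales all distances by the same factor. Hence $H$ is nonincreasing. In particular, $H(r)\ge\log2$ whenever $0<r<\operatorname{diam}\mathcal F$.

Let $r=2r_n$. If $\operatorname{diam}\mathcal F\le r$, any singleton is an $r$-sieve. Otherwise $r_n>0$ and $\log2\le H(r)\le nr^2$. Let $\mathcal N$ be a maximal subset of $\mathcal F$ with pairwise distances greater than $r$. It satisfies (i) and (iii).

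For $s\ge r$, a maximal packing covers any ball of $\mathcal F$ of radius $s$ by at most $e^{H(r)}$ balls of $\mathcal F$ of radius $s/2$. Iterating, a ball of radius $2^jr$ is covered by at most $e^{(j+1)H(r)}$ balls of radius $r/2$. Each of these contains at most one point of $\mathcal N$, which proves (ii). $\square$

**Proof of Lemma 3.3.** Fix $f\in\mathcal N$. Write $g=f-\bar f$, $D=\ell_f-\ell_{\bar f}$, $\psi=T_\tau D$ and $v=10B\,V_\delta(g)+r^2$.

*Step 1: clean moments.* We have
$$
\mathbb E_{\mathbb P}D=\|f-f_0\|_2^2-\|\bar f-f_0\|_2^2\ge\tfrac12\|g\|_2^2-2r^2,\qquad 
\mathbb E_{\mathbb P}D^2\le36B^2\|g\|_2^2=\tfrac\tau4\|g\|_2^2 .
$$
Since $|\psi-D|\le D^2/\tau$, it follows that $\mathbb E_{\mathbb P}\psi\ge\frac14\|g\|_2^2-2r^2$.

*Step 2: a bounded envelope for the perturbation.* If $\delta=0$, set $\phi=0$. If $\delta>0$, let $w=\min\{2\tau,a\}$, with $a$ from Lemma A.1, and define
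$$
\gamma=v/\delta^k,\qquad \phi(z)=\sup_{z'\in\mathcal Z}\big\{w(z,z')-\gamma|z'-z|^k\big\}\in[0,2\tau].
$$
We claim that $\mathbb E_{\mathbb P}\phi\le v$. By continuity, the supremum may be restricted to a countable dense set. So $\phi$ is measurable, and for each $\epsilon>0$ there is a measurable $\epsilon$-maximizer $Z'$, as a function of $Z\sim\mathbb P$. Its displacement is bounded, so $\mathbb E|Z'-Z|^k=\lambda\delta^k$ for some finite $\lambda$. Lemmas A.1(ii) and 2.2 give $\mathbb E\,w(Z,Z')\le\max\{1,\lambda\}v$. Hence
$$
\mathbb E_{\mathbb P}\phi\le\max\{1,\lambda\}v-\lambda v+\epsilon\le v+\epsilon,
$$
which proves the claim.

Put $U=\psi-\phi$. Truncation is $1$-Lipschitz and $|\psi|\le\tau$, so Lemma A.1(i) gives
$$
|\psi(z')-\psi(z)|\le w(z,z')+4B\|g\|_{\sup}|z'-z|^k .
$$
Integrate this over an optimal coupling of $\mathbb P_n$ and $\mathbb Q$. By the definition of $\phi$ and Lemma A.1(iii),
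$$
\mathbb E_{\mathbb Q}\psi\ge\mathbb E_{\mathbb P_n}U-v-4B\,V_\delta(g)\ge\mathbb E_{\mathbb P_n}U-2v.\tag{B.1}
$$
This is trivially true when $\delta=0$. If $q=\infty$, every clean point $z$ satisfies $|D(z)|\le12B^2$ and $a(z,\cdot)\le48B^2$. At such points $\psi=D$ and $w=a$, so the same argument proves (B.1) with $\mathbb E_{\mathbb Q}D$ on the left.

*Step 3: concentration.* We have $|U|\le3\tau$. By Steps 1 and 2,
$$
\mathbb E_{\mathbb P}U\ge\tfrac14\|g\|_2^2-2r^2-v,\qquad \mathbb E_{\mathbb P}U^2\le\tfrac\tau2\|g\|_2^2+4\tau v .
$$
The inequality $e^{-x}\le1-x+x^2$, valid for $|x|\le1$, now yields
$$
\log\mathbb E_{\mathbb P}e^{-U/(4\tau)}\le-\frac1{4\tau}\Big(\tfrac18\|g\|_2^2-2r^2-2v\Big).
$$
Thus $\zeta_f=\frac18\|g\|_2^2-2r^2-2v-\mathbb E_{\mathbb P_n}U$ satisfies $\mathbb Ee^{n\zeta_f/(4\tau)}\le1$. By Lemma 2.2, $4v\le\frac1{24}\|g\|_2^2+C\Omega(\delta)+4r^2$. Substituting into (B.1) proves (3.3), with
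$$
\zeta=\max_{f\in\mathcal N}\big\{\zeta_f-\tfrac1{24}\|f-\bar f\|_2^2\big\}.
$$

It remains to bound the exponential moment of $\zeta$. Put $c=1/(96\tau)$. Splitting $\mathcal N$ into dyadic shells around $\bar f$ gives
$$
\mathbb Ee^{n\zeta/(4\tau)}\le\sum_{f\in\mathcal N}e^{-cn\|f-\bar f\|_2^2}\le e^{nr^2}+\sum_{j\ge1}e^{nr^2(j+1-c4^{j-1})}.
$$
There is $C'=C'(B)$ with $j+1-c4^{j-1}\le C'-j$ for all $j\ge1$. Since $nr^2\ge\log2$, the right side is at most $e^{Cnr^2}$. $\square$

## Appendix C. Proof of theorems

### Proof of Theorem 4.1

*Upper bound.* By Lemma 2.3, it suffices to bound $\mathbb E\|\widehat f-f_0\|_2^2$. If $\mathcal N$ is a singleton, this is at most $r^2$. Otherwise apply Lemma 3.3 with $\mathbb Q=\widetilde{\mathbb P}_n$. Because $\Delta_n$ is antisymmetric, (3.3) gives $\max_{f\in\mathcal N}\Delta_n(\bar f,f)\le\Xi$. By the definition of $\widehat f$,
$$
\tfrac1{24}\|\widehat f-\bar f\|_2^2-\Xi\le\Delta_n(\widehat f,\bar f)\le\max_{f\in\mathcal N}\Delta_n(\bar f,f)\le\Xi .
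$$
Therefore
$$
\|\widehat f-f_0\|_2^2\le2r^2+96\,\Xi.\tag{C.1}
$$
Jensen's inequality gives $\mathbb E\zeta\le4\tau Cr^2$, and (4.1) follows. By Lemma 3.2 we may take $r=2r_n$.

*Lower bound by $r_n^2$.* This part is standard. Assume $r_n>0$ and put $r=r_n/2$, so that $H(r)>nr^2$. Take a packing that attains $H(r)$, and contract it toward $f_c$ by the factor $1/4$. We obtain $M\ge2$ functions in $\mathcal F$, with $\log M>nr^2$ and pairwise distances in $(r/8,r/2]$.

To each such $f$ associate the law in $\mathcal P$ with $Y\in\{-2B,2B\}$ and conditional mean $f$. The conditional probabilities lie in $[1/4,3/4]$. Bounding the Kullback–Leibler divergence by the $\chi^2$ divergence, any two of the $n$-fold products have divergence at most
$$
\tfrac n3\|f-f'\|_2^2\le\tfrac1{12}\log M .
$$
Fano's inequality for $M\ge3$, or Pinsker's inequality for $M=2$, shows that every test has average error probability at least $1/4$. Taking $\mathbb P'=\mathbb P$ gives $\mathfrak M(n,\delta)\ge\frac14(r/16)^2$.

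*Lower bound by $\Omega(\delta)$.* We construct two targets that are reflections of each other about $f_0$. Let $g=f_1-f_0$, with $f_0,f_1\in\mathcal F$ and $\|g\|_{\sup}\le1/4$. Let $A$ be the supremum in (2.1) at radius $\delta/B$, and let $(X,X',\xi)$ be admissible at that radius. Let $S$ be an independent uniform sign. Both variables $(X,f_0(X)\pm S\xi)$ have the same law $\mathbb P$, and $\mathbb P\in\mathcal P$.

Consider two choices of a pair $(\bar X,R)$.

- (a) Set $R=S\xi$. Set $\bar X=X'$ if $S\{g(X')-g(X)\}>0$, and $\bar X=X$ otherwise.
- (b) Set $\bar X=X$ and $R=S\xi+u(X)$, where $\|u\|_k\le\delta$.

In either case, let $\mathbb Q_\pm$ be the law of $(\bar X,f_0(\bar X)\pm R)$. Since $f_0$ is $B$-Lipschitz, $W_k(\mathbb Q_\pm,\mathbb P)\le\delta$. For every bounded Borel $f$,
$$
\mathbb E_{\mathbb Q_+}\ell_f+\mathbb E_{\mathbb Q_-}\ell_f=2\,\mathbb ER^2+2\,\mathbb E\big[(f-f_0)^2(\bar X)\big]\ge2\,\mathbb ER^2 .
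$$
Compare $f$ with $f_1$ under $\mathbb Q_+$, and with $f_0$ under $\mathbb Q_-$. This gives
$$
\mathcal E_{\mathbb Q_+}(f)+\mathcal E_{\mathbb Q_-}(f)\ge2\,\mathbb E[R\,g(\bar X)]-\mathbb E[g(\bar X)^2].
$$
The sample has the same law for both targets, so the right side is a lower bound for $2\,\mathfrak M(n,\delta)$.

In case (a), $2\,\mathbb E[Rg(\bar X)]=\mathbb E[\xi|g(X')-g(X)|]$. Also
$$
\mathbb E[g(\bar X)^2]\le\|g\|_2^2+2\|g\|_{\sup}\,\mathbb E|g(X')-g(X)|\le\|g\|_2^2+A/2,
$$
because $(X,X',1)$ is admissible. Optimizing over the triple gives $2\,\mathfrak M\ge A/2-\|g\|_2^2$. In case (b), optimizing over $u$ gives $2\,\mathfrak M\ge2\delta\|g\|_{k^\star}-\|g\|_2^2$. Averaging the two bounds and using Lemma 2.2,
$$
2\,\mathfrak M(n,\delta)\ge\tfrac14V_{\delta/B}(g)-\|g\|_2^2\ge\frac{V_\delta(g)}{4B^k}-\|g\|_2^2 .
$$

For an arbitrary $g\in\mathcal G$, apply this to $\eta g$ with $\eta=1/(8B^k)$. This function belongs to $\mathcal G$ and has uniform norm at most $1/4$. We obtain $2\,\mathfrak M\ge\eta^2\{V_\delta(g)-\|g\|_2^2\}$, and hence $\mathfrak M(n,\delta)\ge\eta^2\Omega(\delta)/2$. $\square$

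### Proof of Theorem 4.2

We may assume that $\mathcal N$ is not a singleton. Choose $\mathbb Q$ with $W_k(\mathbb Q,\widetilde{\mathbb P}_n)\le\rho$ and $\mathbb E_{\mathbb Q}\ell_{\bar f}\ge\mathcal R_{\widetilde{\mathbb P}_n,k}(\bar f;\rho)-r^2$. By the definition of $\widehat f_\rho$,
$$
\mathbb E_{\mathbb Q}\big[\ell_{\widehat f_\rho}-\ell_{\bar f}\big]\le r^2 .
$$
Since $W_k(\mathbb Q,\mathbb P_n)\le\delta+\rho$, the untruncated form of Lemma 3.3 at radius $\delta+\rho$ gives $\|\widehat f_\rho-\bar f\|_2^2\le24(\Xi+r^2)$. Take expectations and apply Lemma 2.3. The last claim follows from Lemma 2.2 and Theorem 4.1. $\square$

### Proof of Corollary 4.3

We use Lepski's method [12]. Let $\widehat f_j$ be the estimator (3.1) on a $2r_{n,j}$-sieve of $\mathcal F_j$. Put
$$
\pi_j=r_{n,j}^2+\Omega_j(\delta_0)+\log(2Jn)/n,
$$
which is nondecreasing in $j$. Suppose $\mathbb P\in\mathcal P_j$. By (C.1), Markov's inequality for $e^{n\zeta/(4\tau)}$ and a union bound, there is $C_0=C_0(B)$ such that, with probability at least $1-1/n$,
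$$
\|\widehat f_i-f_0\|_2^2\le C_0\pi_i\qquad\text{for all }i\ge j .
$$

Let $\hat\jmath$ be the least index such that $\|\widehat f_{\hat\jmath}-\widehat f_i\|_2^2\le4C_0\pi_i$ for all $i\ge\hat\jmath$, and output $\widehat f_{\hat\jmath}$. On the event above, $\hat\jmath\le j$. Hence $\widehat f_{\hat\jmath}\in\mathcal F_j$ and $\|\widehat f_{\hat\jmath}-f_0\|_2^2\le9C_0\pi_j$, so Lemma 2.3 applies to $\mathcal F_j$. Off the event, the excess risk is at most $2B\,\mathbb E_{\mathbb P'}[2|Y|+2B]\le16B^2$. $\square$

### Proof of Theorem 5.1

The relation $r_n^2\asymp n^{-2\alpha/(2\alpha+d)}$ is classical [22, 23]. The uniform entropy of $\mathcal H^\alpha$ gives $H(r)\lesssim r^{-d/\alpha}$. The Varshamov–Gilbert bound, applied to signed sums of disjoint bumps with equal $L^2(\mu)$ norms, gives the reverse inequality for small $r$. It remains to compute $\Omega$. This computation is valid for every $q>1$.

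**Lower bound.** By Lemma 2.2, if some $g\in\mathcal G$ has $V_{C\delta}(g)\gtrsim A$ and $\|g\|_2^2\lesssim A$, then $\Omega(\delta)\gtrsim A$. Constant factors in the transport cost are therefore harmless. In particular, it suffices to use scales $h=1/N$ with integers $N\ge2$.

Fix $\Psi\in C_c^\infty((0,1)^d)$ such that $\partial_1\Psi$ is a positive constant on $[1/4,3/4]^d$. Divide $\mathcal X$ into cubes $x_I+h[0,1]^d$, and let
$$
g(x)=h^\alpha\sum_I\Psi\{(x-x_I)/h\}.
$$
The sum runs over all cubes or over just one. Their total volume is $v=1$ or $v=h^d$, respectively. After multiplying $\Psi$ by a small constant, we have $g\in\mathcal H^\alpha\subset\mathcal G$ and $\|g\|_2^2\asymp vh^{2\alpha}$.

Move each point of the subcubes $x_I+h[1/4,1/2]^d$ by $u\le h/4$ in the first coordinate, with probability $\pi$. Put $\xi=\pi^{-1/q}$ if the point moves, and $\xi=0$ otherwise. Then
$$
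\mathbb E|X'-X|^k\asymp v\pi u^k,\qquad \mathbb E\big[\xi|g(X')-g(X)|\big]\asymp v\pi^{1/q^\star}uh^{\alpha-1}.
$$
If $k\ge q^\star$, take $\pi=1$ and $u=h^{\alpha+1}/4$. If $k<q^\star$, take $\pi=h^{\alpha q^\star}$ and $u=h/4$. In both cases the cost is of order $vh^\chi$ and the gain is of order $vh^{2\alpha}$. Choosing $vh^\chi\asymp\delta^k$ gives $\Omega\gtrsim\delta^{\nu_1}$ when $v=1$, and $\Omega\gtrsim\delta^{\nu_2}$ when $v=h^d$.

For the third exponent, use one cube. With probability $\pi=h^{q^\star(\alpha+d)}$, move $X$ to a maximizer of $|g|$, wherever $X$ lies. Define $\xi$ as before. The cost is at most $\pi$. Since $\mu(g=0)\gtrsim1$, the gain is at least of order $\pi^{1/q^\star}h^\alpha=h^{2\alpha+d}$. Choosing $\pi\asymp\delta^k$ gives $\Omega\gtrsim\delta^{\nu_3}$.

**Upper bound.** Assume $k(q-1)\ne d$. Let $g\in\mathcal G$, and let $r\in(0,2]$ satisfy $r\ge\|g\|_2$. We shall prove
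$$
V_\delta(g)\le\tfrac12r^2+C_2\,\Gamma\delta^k,\qquad\text{where }\ \Gamma=r^{2-2k/\nu}.\tag{C.2}
$$
For small $\delta>0$, we may then take $r=\max\{\|g\|_2,(2C_2\delta^k)^{\nu/(2k)}\}$. This gives $V_\delta(g)\le r^2\le\|g\|_2^2+C\delta^\nu$, as required. For the remaining $\delta\le1$, the bound follows from $\Omega\le6$.

*Step 1: a local length scale.* Put $h_0=r^{1/\alpha}$, $h_1=r^{2/(2\alpha+d)}$ and
$$
h(x)=\max\Big\{h_0,\ \max_{0\le j\le l}\ \max_{\partial^s\text{ of order }j}|\partial^sg(x)|^{1/(\alpha-j)}\Big\}.
$$
Then $h\lesssim1$ and $|g|\le h^\alpha$. Write $t=|x'-x|$. By Taylor's formula, a derivative of order $j\le l$ satisfies $|\partial^sg(x')|\lesssim\{h(x)+t\}^{\alpha-j}$. Hence, for some $C_1\ge1$,
$$
h(x')\le C_1\{h(x)+t\}.\tag{C.3}
$$
Using (C.3) in both directions shows that $h\asymp h(x)$ on the set
$$
I(x)=\{x'\in\mathcal X:|x'-x|\le h(x)/(2C_1)\}.
$$
This set has volume of order $h(x)^d$.

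If $t\le h(x)$, Taylor's formula and $\alpha\ge1$ give $|g(x')-g(x)|\lesssim t\,h(x)^{\alpha-1}$. If $t>h(x)$, then $h(x')\le2C_1t$ by (C.3). Therefore
$$
|g(x')-g(x)|\lesssim h(x)^\alpha\min\{1,t/h(x)\}+h(x')^\alpha\,\mathbf 1\{h(x')\le2C_1t\}.\tag{C.4}
$$

*Step 2: the size of $h$.* Suppose $h(x)>h_0$. For a small constant $\epsilon$, take a cube inside $I(x)$ with a vertex at $x$ and side $\epsilon h(x)$, and rescale it to the unit cube. The degree-$l$ Taylor polynomial of $g$ at $x$ then has a coefficient of size at least $\epsilon^lh(x)^\alpha/l!$. By equivalence of norms on polynomials, its root mean square is at least $c\,\epsilon^lh(x)^\alpha$. The remainder is at most $C\epsilon^\alpha h(x)^\alpha$. Since $l<\alpha$, fixing $\epsilon$ small gives
$$
\int_{I(x)}g^2\gtrsim h(x)^{2\alpha+d}.
$$
The lower bound on the density gives $\int_{\mathcal X}g^2\lesssim r^2$. It follows that
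$$
h_0\le h\lesssim h_1,\qquad 
\int_{\mathcal X}h^{2\alpha}\lesssim r^2+\int_{\mathcal X}h(x)^{-d}\int_{I(x)}g(u)^2\,du\,dx\lesssim r^2.\tag{C.5}
$$
The last step uses Fubini's theorem, together with the fact that $u\in I(x)$ forces $h(x)\asymp h(u)$ and $|x-u|\lesssim h(u)$.

The exponents $\nu_i$ are defined so that
$$
h_0^{2\alpha-\chi}=r^{2-2k/\nu_1},\qquad h_1^{2\alpha-\chi}=r^{2-2k/\nu_2},\qquad r^2h_1^{-q^\star(\alpha+d)}=r^{2-2k/\nu_3}.\tag{C.6}
$$
Each of these is $\lesssim\Gamma$. A power function on an interval is largest at an endpoint, and $h\lesssim1$. So (C.5) and (C.6) give
$$
h(x)^{2\alpha-\chi'}\lesssim\Gamma\qquad\text{for all }x\in\mathcal X\text{ and each fixed }\chi'\le\chi.\tag{C.7}
$$

*Step 3: response moves and the first term of (C.4).* Fix $\eta\in(0,1)$ and write $h=h(x)$. For $u\ge0$, we have $uh^{-\alpha}\le\eta+C_\eta(uh^{-\alpha})^k$. Multiplying by $h^{2\alpha}$ and using (C.7) gives $u|g(x)|\le\eta h^{2\alpha}+C_\eta\Gamma u^k$. By duality, (C.5) and the upper bound on the density,
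$$
\delta\|g\|_{k^\star}\le C\eta r^2+C_\eta\Gamma\delta^k .\tag{C.8}
$$

Next let $p=\max\{k,q^\star\}$ and $w=\min\{1,t/h\}$. Since $p^\star\le q$, Young's inequality gives
$$
\xi wh^{-\alpha}\le\eta(1+\xi^q)+C_\eta w^ph^{-\alpha p}.
$$
When $q=\infty$ we have $\xi\le1$, and this holds with $\xi^q$ omitted. Now use $w^p\le(t/h)^k$, the identity $\chi=k+\alpha p$ and (C.7). This yields
$$
\xi wh^\alpha\le\eta(1+\xi^q)h^{2\alpha}+C_\eta\Gamma t^k.\tag{C.9}
$$

*Step 4: the second term of (C.4).* Let $h'=h(x')\le2C_1t$. If $q=\infty$, then (C.7) with $\chi'=\alpha+k$ gives
$$
\xi(h')^\alpha\lesssim(h')^{\alpha-k}t^k\lesssim\Gamma t^k .
$$
If $q<\infty$, put $\theta=k(q-1)/d\ne1$. By Young's inequality,
$$
\xi(h')^\alpha\le\eta\,\xi^qF+C_\eta\Gamma t^k,\qquad\text{where }\ F=\Gamma^{1-q}(h')^{\alpha q}\,t^{-d\theta}.\tag{C.10}
$$
We bound $F$ by a function of $x$ alone whose integral is $\lesssim r^2$.

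Let $\mathsf M$ be the Hardy–Littlewood maximal operator, acting on functions extended by zero outside $\mathcal X$. For $\varphi\ge0$,
$$
\int_{\mathcal X}(\mathsf M\varphi)^\theta\lesssim\int_{\mathcal X}\varphi^\theta\quad(\theta>1),\qquad\qquad \int_{\mathcal X}(\mathsf M\varphi)^\theta\lesssim\Big(\int_{\mathcal X}\varphi\Big)^\theta\quad(0<\theta<1).
$$
The first inequality is the maximal theorem, and the second follows by integrating its weak-type $(1,1)$ bound [21, Chapter I]. The set $I(x')$ lies within distance $2t$ of $x$. Hence, for each fixed $b>0$,
$$
\mathsf M(h^b)(x)\gtrsim(h')^{b+d}\,t^{-d}.
$$
We also use the identity
$$
\alpha q-2\alpha-d\theta=(q-1)(2\alpha-\chi'),\qquad\text{where }\ \chi'=k+\alpha q^\star\le\chi.\tag{C.11}
$$

If $\theta>1$, take $b=2\alpha/\theta$. By (C.11) and (C.7),
$$
F\lesssim\Gamma^{1-q}(h')^{\alpha q-2\alpha-d\theta}\,\{\mathsf M(h^{2\alpha/\theta})(x)\}^\theta\lesssim\{\mathsf M(h^{2\alpha/\theta})(x)\}^\theta .
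$$
The integral of the right side is $\lesssim r^2$ by (C.5).

If $\theta<1$, take $b=2\alpha$. Then
$$
F\lesssim\Gamma^{1-q}(h')^{\alpha q-(2\alpha+d)\theta}\,\{\mathsf M(h^{2\alpha})(x)\}^\theta .
$$
At the two ends of the range of $h'$ we have
$$
h_0^{\alpha q-(2\alpha+d)\theta}=r^{2-2\theta}\big(h_0^{2\alpha-\chi'}\big)^{q-1},\qquad 
h_1^{\alpha q-(2\alpha+d)\theta}=r^{2-2\theta}\big(r^2h_1^{-q^\star(\alpha+d)}\big)^{q-1}.
$$
By (C.6), both are $\lesssim r^{2-2\theta}\Gamma^{q-1}$. Hence $F\lesssim r^{2-2\theta}\{\mathsf M(h^{2\alpha})(x)\}^\theta$, whose integral is again $\lesssim r^2$.

*Step 5: conclusion.* Insert (C.9) and the bounds of Step 4 into (C.4), and take expectations over an admissible triple. The majorants of $F$ depend only on $X$, and $\mathbb E[\xi^q\mid X]\le1$. Together with (C.8), this gives
$$
V_\delta(g)\le C\eta r^2+C_\eta\Gamma\delta^k .
$$
Taking $\eta$ small proves (C.2).

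Finally, suppose $k(q-1)=d$. Decreasing $q$ can only increase $\Omega$, and $\nu$ is continuous in $q$. Applying the bound with a slightly smaller $q$ proves the last claim. $\square$

### Proof of Theorem 5.3

Theorem 4.1 gives $\mathfrak M(n,0)\asymp r_n^2$, so it suffices to compute $\Omega$.

*Step 1: regularity along lines.* Consider $C^{m-1}$ functions $u$ on $[0,1]$ that are piecewise polynomial with finitely many pieces. Let $\operatorname{TV}$ denote total variation, and put
$$
\|u\|_*=\sum_{j=0}^m\|u^{(j)}\|_{\sup}+\operatorname{TV}(u^{(m)}).
$$
We claim that $\sigma_m(u)$ is of the same type, and that $\|\sigma_m(u)\|_*\le C_m\|u\|_*^m$.

Leibniz's rule gives $\|u^m\|_*\le C_m\|u\|_*^m$. At a zero of $u$, the derivatives of $u^m$ of order less than $m$ vanish, and the one-sided $m$th derivatives equal $m!\,(u')^m$. So the derivatives of $\sigma_m(u)$ up to order $m$ are those of $u^m$ multiplied by $\mathbf 1\{u>0\}$. The only additional variation consists of jumps of size $m!\,|u'|^m$ at the zeros that bound components of $\{u>0\}$.

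If a component $(a,b)$ has $u(a)=u(b)=0$, then $u'(a)\ge0\ge u'(b)$. Hence
$$
|u'(a)|+|u'(b)|\le\int_a^b|u''| .
$$
At most two components are not of this form. The jumps therefore sum to at most $m!\,\|u'\|_{\sup}^{m-1}(\|u''\|_{\sup}+2\|u'\|_{\sup})$, which proves the claim.

In the normalized parametrization, each affine map has absolute row sums at most $1$. Induction over the layers now shows that the restriction $u$ of any $g\in\mathcal G$ to a line parallel to a coordinate axis satisfies $\|u\|_*\le C(m,L,K)$.

*Step 2: upper bound.* We use the Gagliardo–Nirenberg inequality [18]. For an integer $j\ge2$ and $s\in[1,\infty]$, it states that
$$
\|u'\|_{L^p(0,1)}\lesssim\|u\|_{W^{j,s}(0,1)}^{1/j}\,\|u\|_{L^2(0,1)}^{1-1/j},\qquad \frac1p=\frac1{js}+\frac{j-1}{2j}.
$$
Apply it along lines with $(j,s)=(m+1,1)$ and with $(j,s)=(m,\infty)$. In the first case, approximate $u^{(m)}$ by smooth functions of no larger total variation. Integrating over the other coordinates and using Jensen's inequality gives, for each $i$,
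$$
\|\partial_ig\|_{p_1}\lesssim\|g\|_2^{m/(m+1)},\quad p_1=\frac{2m+2}{m+2};\qquad\quad
\|\partial_ig\|_{p_2}\lesssim\|g\|_2^{(m-1)/m},\quad p_2=\frac{2m}{m-1}.
$$
We have $k^\star\le2<p_2$. If $k^\star\le p_1$, use the first bound. Otherwise interpolate between the two by Hölder's inequality. In both cases,
$$
\|\partial_ig\|_{k^\star}\lesssim\|g\|_2^{\vartheta},\qquad \vartheta=\min\Big\{\frac m{m+1},\ \frac{m-1/k}{m+1/2}\Big\}.
$$
By (2.2), $V_\delta(g)\lesssim\delta\|g\|_2^\vartheta+\delta^2$. Maximizing over $\|g\|_2$ gives $\Omega(\delta)\lesssim\delta^{2/(2-\vartheta)}$, which is the stated order.

*Step 3: lower bound.* Every $u\in C_c^\infty(0,1)$ satisfies
$$
u(x_1)=\frac1{m!}\int_0^1u^{(m+1)}(b)\,\sigma_m(x_1-b)\,db .
$$
If $\int|u^{(m+1)}|$ is below a constant depending on $m$ and $K$, Riemann sums show that $u(x_1)$ is a uniform limit of networks in $\mathcal{NN}(1,K)$. Both $V_\delta$ and $\|\cdot\|_2$ are continuous under uniform convergence, so such functions may be used to bound $\Omega$ from below.

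Let $\Psi$ be a small multiple of the one-dimensional bump from the proof of Theorem 5.1, and let $h=1/N$. The functions
$$
h^{m+1}\sum_{j=0}^{N-1}\Psi(x_1/h-j)\qquad\text{and}\qquad h^m\Psi(x_1/h)
$$
both qualify. Their amplitude $A$ and support volume $v$ are of order $(h^{m+1},1)$ and $(h^m,h)$, respectively, and their squared norms are of order $vA^2$.

For each bump, move the points with $x_1/h-j\in[1/4,1/2]$ by $Ah/4$ in the first coordinate, and take $\xi=1$. The cost is of order $v(Ah)^k$ and the gain is of order $vA^2$. Thus $\Omega(\delta)\gtrsim h^{2m+2}$ when $\delta\asymp h^{m+2}$, and $\Omega(\delta)\gtrsim h^{2m+1}$ when $\delta\asymp h^{m+1+1/k}$. The larger of the two bounds is the stated order. $\square$

### Proof of Theorem 5.4

The case $\delta=\rho=0$ is trivial. Recall that $\mathcal E_{\mathbb P}(f)=\|f-f_0\|_2^2$. Let $c_1\in(0,1)$ be a small absolute constant.

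*Case 1: $\rho\le c_1\delta$.* Apply Lemma A.2 with $N=\lceil\delta^{-1/2}\rceil$ and $A=1/(2\pi N)$. Take $\mathbb P=\mathbb P_0$ and $\widetilde{\mathbb P}=\mathbb P_g$. Then $f_0=0$, $W_k(\widetilde{\mathbb P},\mathbb P)\le\delta$, $g\in\mathcal L$ and $\|g\|_2^2\ge\delta/(32\pi^2)$.

The residual $y-g(x)$ is $2$-Lipschitz and $k\ge2$. By Minkowski's inequality,
$$
\mathcal R_{\widetilde{\mathbb P},k}(g;\rho)\le\big\{(\mathbb E_{\widetilde{\mathbb P}}\ell_g)^{1/2}+2\rho\big\}^2\le\mathbb E_{\widetilde{\mathbb P}}\ell_g+8\rho .
$$
So (5.1) implies
$$
\|f-g\|_2^2=\mathbb E_{\widetilde{\mathbb P}}[\ell_f-\ell_g]\le8\rho+c(\delta+\rho).
$$
For small $c_1$ and $c$, the right side is at most $\|g\|_2^2/4$. Hence $\|f-f_0\|_2^2\ge\|g\|_2^2/4\gtrsim\delta+\rho$.

*Case 2: $\rho>c_1\delta$.* Let $N=\lceil\rho^{-1/2}\rceil$, and give $X$ the density $p(x)=1+\frac12\cos(2\pi Nx_1)$. Fix $b\in(0,1/4]$ so small that $f_0(x)=bx_1$ belongs to $\mathcal H^\alpha$. Let $Y=f_0(X)+S$, where $S$ is an independent uniform sign, and take $\widetilde{\mathbb P}=\mathbb P$.

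We first show that the worst-case risk decreases when slope is moved to regions of low density. Define
$$
f_1(x)=bx_1-\frac{b\sin(2\pi Nx_1)}{2\pi N}\in\mathcal L .
$$
Then $f_1'=b\{1-\cos(2\pi Nx_1)\}\ge0$ and $\|f_1''\|_{\sup}\lesssim\rho^{-1/2}$. The residual $R=Y-f_1(X)$ satisfies $|R|\le1+\sqrt\rho$ and $\mathbb ER^2\le1+b\rho/100$.

A move of length $t$ changes the residual by at most $(1+f_1')t+\|f_1''\|_{\sup}t^2/2$, and also by at most $2t$. Since $k\ge2$, every allowed perturbation has $\mathbb Et^2\le\rho^2$. Expanding the square and using the Cauchy–Schwarz inequality gives
$$
\mathcal R_{\mathbb P,k}(f_1;\rho)\le1+b\rho/100+2\rho\,\|1+f_1'\|_2+C\rho^{3/2}.
$$
Under $p$, the cosine has mean $1/4$ and its square has mean $1/2$. Therefore $\|1+f_1'\|_2^2=(1+b)^2-b/2$, and so $\|1+f_1'\|_2\le1+b-b/5$. For small $\rho$,
$$
\mathcal R_{\mathbb P,k}(f_1;\rho)\le1+2(1+b)\rho-b\rho/3.\tag{C.12}
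$$

Next we show that no function close to $f_0$ achieves this reduction. Let $e_1$ be the first coordinate vector. Put $Y'=Y+\rho S$. Put $X'=X-\rho Se_1$ if this point lies in $\mathcal X$, and $X'=X$ otherwise. The law of $(X',Y')$ is within distance $\rho$ of $\mathbb P$. Outside an event of probability $O(\rho)$, the residual $R'=Y'-f_0(X')$ equals $S\{1+(1+b)\rho\}$. On that event it equals $S(1+\rho)$. Hence
$$
\mathbb E(R')^2\ge1+2(1+b)\rho-C\rho^2 .
$$

For bounded Borel $u$, write $\mathbb E[R'u(X')]=\int_{\mathcal X}u\,\omega\,dx$. The function $\omega$ is bounded by a constant. For $\rho<x_1<1-\rho$,
$$
\omega(x)=\tfrac12\{1+(1+b)\rho\}\,\{p(x+\rho e_1)-p(x-\rho e_1)\}=O(\sqrt\rho).
$$
Thus $\int\omega^2\lesssim\rho$. Taking $u=f-f_0$ gives
$$
\mathcal R_{\mathbb P,k}(f;\rho)\ge\mathbb E\{R'-u(X')\}^2\ge1+2(1+b)\rho-C\rho^2-C\sqrt\rho\,\|f-f_0\|_2 .
$$

Choose $c$ so small that $c(\delta+\rho)\le b\rho/6$ in this case. Combining the last display with (5.1) and (C.12) yields
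$$
C\sqrt\rho\,\|f-f_0\|_2\ge b\rho/6-C\rho^2 .
$$
For small $\rho$, it follows that $\|f-f_0\|_2^2\gtrsim\rho\gtrsim\delta+\rho$. Decreasing $c$ once more completes the proof. $\square$
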